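# Contracting Tensor Networks below Four Thirds of the Branchwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weighted model counting can be performed by contracting a tensor network, using memory exponential in the max rank of the contraction tree. Consider a network of tree-factorable tensors with at most three free indices, given with a branch decomposition of width $w$. The Factor-Tree method of Dudek, Dueñas-Osorio and Vardi, as refined by Dudek and Vardi, guarantees max rank $\lceil 4w/3\rceil$.

We show that this guarantee is exactly optimal for methods that factor each tensor separately, and we beat it by rewriting many tensors jointly. Under the same hypotheses, and for Boolean indices, we construct in polynomial time an equivalent network of tensors of rank at most 3 with max rank $w+2\sqrt w+O(\log w)$. This covers all networks obtained from CNF formulas. The leading term is optimal in the worst case among Boolean networks that store the weights of each variable in one tensor of its own. For every fixed domain size $D$ we obtain max rank $(4/3-D^{-102})w+O(1)$. The improvements are asymptotic in $w$.

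**Keywords:** Weighted Model Counting, Tensor Network Contraction, Branch Decomposition, Carving Decomposition

## 1. Introduction

Many tasks in probabilistic reasoning amount to summing the weights of the solutions of a Boolean formula. One way to compute this sum is to express it as a tensor network and contract the tensors two at a time [5, 14]. Each step is then an ordinary matrix product. The memory required is governed by the *max rank*, the largest number of indices on any tensor that occurs along the way.

Dudek, Dueñas-Osorio and Vardi [11] control the max rank with their **Factor-Tree** method (**FT**), which builds on vertex-splitting constructions of Markov and Shi [15] and of Samer and Szeider [19]. **FT** replaces each tensor by a tree of tensors of rank at most 3. It applies to networks of tree-factorable tensors with at most three free indices, and turns a tree decomposition of width $t$ into a contraction tree of max rank at most $\lceil 4(t+1)/3\rceil$ [11, Theorem 6]. Dudek and Vardi strengthened this to $\lceil 4w/3\rceil$ for a branch decomposition of width $w$ [12, Theorem 4.1]. We know of no better bound.

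The main contribution of this work is the **Encode-Tree** method (**ET**), which lowers the constant $4/3$ under the same hypotheses. Its output is again an exactly equivalent network of tensors of rank at most 3, and it needs no larger domains. The guarantees compare as follows.

| Method | Domain size | Max rank |
|---|---|---|
| **FT** [11, 12] | any | $\lceil 4w/3\rceil$ |
| **ET** | $2$ | $w+2\sqrt w+O(\log w)$ |
| **ET** | any fixed $D$ | $(4/3-D^{-102})w+O(1)$ |

For weighted model counting, the bound on the size of the largest tensor thus drops from about $2^{4w/3}$ to $2^{w+O(\sqrt w)}$.

**ET** gives up one feature of **FT**: its output is not a union of factorizations of the individual input tensors. We prove that this is unavoidable, by giving formulas on which every such union needs max rank $\lceil 4w/3\rceil$. On the same formulas, max rank $w$ is necessary for every Boolean network that stores the weights of each variable in one tensor of its own.

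Like [11, 12], we work with networks in which no index occurs more than twice. If three tensors may share an index, then copy tensors cost nothing, and for model counting one can use dynamic programming in the style of [3] instead. We also make no claim about present-day benchmarks, since even $2\sqrt w<w/3$ requires $w>36$.

Section 2 fixes notation. Section 3 reduces the problem to the design of a local gadget. Section 4 states the main theorem and proves it for Boolean networks, and Section 5 treats larger domains. Section 6 proves the lower bounds, and Section 7 concludes.

## 2. Preliminaries: Tensor Networks and Branch Decompositions

Every *index* has a finite domain. A *tensor* $A$ is a complex-valued function of the assignments to a finite set $\mathcal I(A)$ of indices. Its *rank* is $|\mathcal I(A)|$. A *copy tensor* has entry 1 when all its indices take the same value, and entry 0 otherwise.

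A *tensor network* $N$ is a finite collection of tensors in which each index occurs once (a *free index*) or twice (a *bond index*). We write $\mathcal F(N)$ for the set of free indices. The *bond dimension* is the largest domain size of a bond index. The *contraction* $\mathcal T(N)$ is obtained by multiplying all tensors and summing over all bond indices. Replacing a subnetwork by one with the same contraction, using fresh bond indices, preserves $\mathcal T(N)$.

**Definition 1 (Contraction Tree).** A *contraction tree* for $N$ is a rooted binary tree with leaf set $N$. Each node represents the contraction of the leaves below it. The *max rank* is the largest rank of a tensor represented by a node.

The *structure graph* of $N$ has a vertex for each tensor and an edge for each index. The free indices end at one additional vertex.

**Definition 2 (Branch Decomposition).** A *branch decomposition* of a graph is a tree whose leaves are the edges of the graph and whose other nodes have degree three. Each arc of the tree splits the edges into two sets. The *width* is the maximum, over all arcs, of the number of vertices incident to both sets.

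A tree decomposition of width $t\ge1$ yields a branch decomposition of width at most $t+1$ in polynomial time [17]. Our upper bounds therefore also hold for tree decompositions, with $w=t+1$.

**Definition 3 (Tree Factorable [11]).** A tensor $A$ is *tree factorable* if, for every tree with leaf set $\mathcal I(A)$, it is the contraction of a network with one tensor per node and one bond index per arc. The tensor at leaf $i$ must carry the index $i$, and the bond dimension must not exceed the largest domain size in $\mathcal I(A)$.

We assume that these factorizations can be computed in polynomial time. Arithmetic operations, zero tests and square roots in $\mathbb C$ have unit cost.

Suppose that $A$ is supplied as a sum of $D$ outer products of vectors,
$$A=\sum_{r=0}^{D-1}\ \bigotimes_{i\in\mathcal I(A)}a_{i,r}.$$
Then $A$ factors along any tree with bond dimension $D$. We place the matrix with columns $a_{i,r}$ at leaf $i$ and a copy tensor at every other node.

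Let $\varphi$ be a CNF formula with weights $W(x,0)$ and $W(x,1)$ for each variable $x$. Its *weighted model count* $W(\varphi)$ is the sum of $\prod_x W(x,\tau(x))$ over all satisfying assignments $\tau$. By [11, Theorem 1], $W(\varphi)$ is the contraction of a network $N_\varphi$ with one Boolean index for each occurrence of a variable in a clause. The tensor of $x$ has entry $W(x,c)$ when all its indices equal $c$, and entry 0 otherwise. The tensor of a clause is its truth table. Apart from an isolated vertex, the structure graph is the incidence graph of $\varphi$.

Throughout, $D\ge2$ is fixed, and constants in $O(\cdot)$ depend only on $D$. A *wire* is an index with domain $[D]=\{0,\dots,D-1\}$.

## 3. From Branch Decompositions to Junctions

In this section, we isolate the step at which **FT** loses the factor $4/3$. Let $N$ be a network of tree-factorable tensors with domain sizes at most $D$. Let $T$ be a branch decomposition of its structure graph, of width at most $w$. We ignore the trivial case in which $N$ has fewer than two indices.

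We begin as in [11, 12]. Factor each $A\in N$ of positive rank along the smallest subtree $T_A$ of $T$ that contains $\mathcal I(A)$. A tensor of rank 1 simply sits at its leaf. Pad with zeros so that all new indices are wires, and let $I_a$ be the set of new wires on the arc $a$. Since $a$ lies in $T_A$ exactly when $A$ has indices on both sides of $a$, we have $|I_a|\le w$.

An internal node of $T$ now holds matrices and tensors of rank 3. We call the latter *cores*. A core has one wire on each incident arc, so a node holds at most $w$ cores.

A *triad of size $k$* is a tensor whose wires are divided into three *sides* of $k$ wires each. A core is a triad of size 1. The product $PQ$ of two triads is their outer product with corresponding sides merged. Thus the $k$ cores at a node form a triad of size $k$.

**FT** pushes a third of the cores onto each incident arc, at a cost of $\lceil k/3\rceil$ additional indices. We replace the whole triad instead.

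**Definition 4 (Circuit).** A *circuit* consists of a set of *input* wires, which are initially *live*, and a sequence of tensors of rank $O(1)$ called *gates*. Each gate consumes some live wires and creates some fresh live wires, and these are its indices. Every input is eventually consumed. The wires that are live at the end are the *outputs*. The *width* is the largest number of wires live before or after any gate.

A function $f:[D]^p\to[D]^q$ with $p,q=O(1)$ defines a gate whose entry at $(x,y)$ is 1 if $y=f(x)$ and 0 otherwise. Such gates can create, copy, overwrite and discard digits. In a circuit made of them, the input determines all other wires, so the contraction is the 0/1 indicator of the function computed. Hence a straight-line program that stores at most $r$ digits at a time gives a circuit of width at most $r$.

**Definition 5 (Junction).** A *junction* for a triad $P$ consists of circuits $C_1,C_2,C_3$ such that

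1. the inputs of $C_j$ are the $j$-th side of $P$,
2. each output of one circuit is an output of exactly one other, and no other wires are shared, and
3. $\mathcal T(C_1\cup C_2\cup C_3)=P$.

The *width* of the junction is the largest width of its circuits. Its *overhead* is its width minus the size of $P$.

For example, a product of $k$ cores has a junction of width $2k$: the cores are the gates of $C_1$, while $C_2$ and $C_3$ consist of identity gates. Junctions for $P$ and $Q$ together form a junction for $PQ$, whose width is at most the sum of their widths.

**Theorem 1.** *Let $N$ and $T$ be as above, with $|\mathcal F(N)|\le3$, and let $e$ be the number of indices of $N$. Suppose that the product of the cores at each node is given a junction with $O(w^2)$ gates and overhead at most $h$, where $h\ge0$. Then one can construct in polynomial time a network $M$ with $\mathcal T(M)=\mathcal T(N)$ and a contraction tree for $M$ of max rank at most $w+h+O(1)$. The network has bond dimension at most $D$ and consists of $O(|N|+ew^2)$ tensors of rank at most 3.*

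**Proof.** Replace the cores at each node by their junction. This preserves the contraction. We first build a contraction tree and then reduce the ranks of the gates.

**Part 1: Building the contraction tree.** We leave the free indices of $N$ out of all counts, since they add at most 3 to any rank. Root $T$ at the midpoint of an arc. Working upwards, we contract everything below each arc $a$ into a tensor $X_a$ with index set $I_a$. A leaf holds at most two tensors, each of rank at most 2, and we contract them directly.

Now consider a node with child arcs $a_1,a_2$, parent arc $a_3$, and $k$ cores. Number the circuits so that the inputs of $C_j$ lie in $I_{a_j}$, and proceed as follows.

1. Each matrix at the node has a wire in $I_{a_1}$ or $I_{a_2}$. Absorb it into the corresponding tensor $X_{a_1}$ or $X_{a_2}$, choosing either if both apply. This exchanges one index for another, so the rank is unchanged.
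2. For $j=1,2$, absorb the gates of $C_j$ into $X_{a_j}$ in order. The current tensor always carries the live wires of $C_j$ and at most $w-k$ others. Its rank is at most $(k+h)+(w-k)=w+h$.
3. Contract the two resulting tensors. The remaining indices are the outputs of $C_3$ and the $|I_{a_3}|-k$ wires of $I_{a_3}$ that are not inputs of $C_3$.
4. Absorb the gates of $C_3$ in reverse order. The open wires of $C_3$ run through its live sets backwards. Hence the rank is at most $w+h$ both here and in step 3. The final tensor has index set $I_{a_3}$.

At the root, contract the last two tensors and then multiply in any tensors of $N$ of rank 0.

**Part 2: Reducing the gates to rank 3.** Let $A$ be a gate of rank $r>3$. Use chains of copy tensors of rank 3 to make one copy of the wires of $A$ for each $\tau\in[D]^r$. On the copy for $\tau$, a chain of $r$ tensors of rank at most 3 computes a flag that is 1 if the wires equal $\tau$ and 0 otherwise. Close the flag with a vector whose entry is $A(\tau)$ at 1 and is 1 elsewhere.

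On an assignment $\sigma$, the chain for $\sigma$ contributes $A(\sigma)$ and every other chain contributes 1. So this network of $O(1)$ tensors contracts to $A$. Replace the leaf $A$ by any contraction tree for this network. All new nodes have rank $O(1)$.

Finally, $T$ has $O(e)$ nodes, and each contributes $O(w^2)$ tensors. $\square$

## 4. The Encode-Tree Method for Finding Contraction Trees

**ET** applies Theorem 1 with junctions whose circuits re-encode their inputs. Its guarantee is our main result.

**Theorem 2.** *Fix $D\ge2$. Let $N$ be a network of tree-factorable tensors with $|\mathcal F(N)|\le3$ and with $e$ indices, all of domain size at most $D$. Let a branch decomposition of its structure graph of width at most $w$ be given, where $w\ge2$.*

*Then one can construct in polynomial time a network $M$ with $\mathcal T(M)=\mathcal T(N)$ and a contraction tree for $M$. The network has bond dimension at most $D$ and consists of $O(|N|+ew^2)$ tensors of rank at most 3. The max rank is at most*

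*(a) $w+2\sqrt w+O(\log w)$, if $D=2$ or if every tensor of $N$ is supplied as a sum of at most $D$ outer products of vectors;*

*(b) $(4/3-D^{-102})\,w+O(1)$, in all cases.*

We prove (a) in this section, after three lemmas, and (b) in Section 5.

### 4.1 Junctions for Copy Tensors

A product of $k$ copy cores tests whether three strings of length $k$ are equal. We perform this test with only about $k/2$ wires between each pair of circuits, using Behrend's observation that a sphere contains no three-term progression [4].

**Lemma 3.** *The product of $k\ge1$ copy cores has a junction with $O(k^2)$ gates and overhead at most $2\sqrt k+O(\log 2k)$. All entries of its gates are 0 or 1.*

**Proof.** We define an encoding, check that it tests equality, and compute it in small space.

**Part 1: The encoding.** Put
$$m=\lceil k/2\rceil,\qquad b=\lceil\sqrt k/2\rceil,\qquad d=\lceil m/b\rceil\le\lceil\sqrt k\rceil.$$
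Given $x\in[D]^k$, append a zero if $k$ is odd and split the string into two halves. Cut both halves in the same way into $d$ blocks of at most $b$ digits. Reading the blocks as integers gives vectors $u,v\in\{0,\dots,D^b-1\}^d$, which together determine $x$. Define, over the integers,
$$s=u+v,\qquad q=\|u-v\|_2^2 .$$
Then $s$ can be written with $m+d$ digits, and $q$ with $L=2b+\lceil\log_D d\rceil$ digits.

Each circuit encodes its own input. The outputs are
$$C_1:\ (u,v,q,q),\qquad C_2:\ (v,s,q),\qquad C_3:\ (u,s,q).$$
Identify the two groups of wires for $u$, the two for $v$, and the two for $s$. Identify one copy of $q$ in $C_1$ with the $q$ of $C_2$, and the other with the $q$ of $C_3$.

**Part 2: Correctness.** On inputs $x_1,x_2,x_3$, the contraction is 1 if
$$u_1=u_3,\qquad v_1=v_2,\qquad u_2+v_2=u_3+v_3,\qquad q_1=q_2=q_3,$$
and it is 0 otherwise. Equal inputs satisfy these conditions.

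Conversely, assume the conditions and put $\delta=u_2-u_1$. The first three give $v_3-v_1=\delta$. With $y=u_1-v_1$, we get $u_2-v_2=y+\delta$ and $u_3-v_3=y-\delta$. Hence
$$0=q_2+q_3-2q_1=\|y+\delta\|^2+\|y-\delta\|^2-2\|y\|^2=2\|\delta\|^2 .$$
So $\delta=0$ and $x_1=x_2=x_3$.

**Part 3: Width and size.** Each circuit first computes $q$ in an accumulator of $L$ digits, working modulo $D^L$. A block with digits $\xi_i$ in $u$ and $\eta_i$ in $v$ contributes
$$\sum_{i,j}D^{i+j}(\xi_i-\eta_i)(\xi_j-\eta_j).$$
We add each term by one sweep over the accumulator, starting at position $i+j$. The signed carry has absolute value at most $D^2$, so it fits in $O(1)$ wires, and it is discarded after the sweep. This takes $O(db^2L)=O(k^2)$ gates. The result is exact because $0\le q<D^L$.

Next, $C_1$ duplicates $q$. The circuit $C_2$ overwrites $u$ with $s$ by adding digit by digit, keeping the last carry of each block as a new digit. The circuit $C_3$ overwrites $v$ in the same way. All widths are therefore at most
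$$2m+\max(2L,\,L+d)+O(1)\le k+2\sqrt k+O(\log 2k).\qquad\square$$

### 4.2 Junctions from Degenerations

Some Boolean cores, such as the Exactly-One tensor, cannot be obtained from a copy tensor by linear maps on its wires. They can be obtained as limits, and we now show that this suffices.

View a triad of size $k$ as a trilinear form on three copies of $\mathbb C^{D^k}$. The product of triads is then the Kronecker product of forms.

**Definition 6 (Degeneration).** A trilinear form $P$ is a *degeneration of order $c$* of a form $Q$ if there are matrices $\alpha_1,\alpha_2,\alpha_3$, whose entries are Laurent polynomials in $\lambda$ with exponents in $[-c,c]$, such that
$$Q(\alpha_1(\lambda)x,\ \alpha_2(\lambda)y,\ \alpha_3(\lambda)z)$$
is a polynomial in $\lambda$ with constant term $P(x,y,z)$. We write $P\unlhd Q$. If $c=0$, we write $P\le Q$ and call $P$ a *restriction* of $Q$.

**Lemma 4.** *Let $p\le p'$ and $c$ be $O(1)$. Let $P_1,\dots,P_m$ be triads of size $p$, each given as a degeneration of order $c$ of a triad $Q$ of size $p'$. Then a junction for $Q^m$ can be turned into a junction for $P_1\cdots P_m$ by adding $O(m^2)$ gates and increasing the width by $O(\log 2m)$.*

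**Proof.** Let $\alpha_{i,1},\alpha_{i,2},\alpha_{i,3}$ be the matrices for $P_i$, and let $P_i(\lambda)$ be the resulting polynomial, which has degree at most $3c$. Put $\Lambda=3cm+1$. Lagrange interpolation gives rational numbers $\gamma_\lambda$ with
$$P_1\cdots P_m=\sum_{\lambda=1}^{\Lambda}\gamma_\lambda\,P_1(\lambda)\cdots P_m(\lambda).\tag{1}$$
Set $\gamma_\lambda=0$ for all other $\lambda$.

The new circuit $C_j$ first uses all-ones vectors to create a register of $\lceil\log_D(\Lambda+1)\rceil$ wires. It also extends each of its $m$ input blocks by $p'-p$ wires set to zero. Correspondingly, extend $\alpha_{i,j}$ by zero columns to a square matrix.

For each of the $O(m)$ possible register values $\lambda$, the circuit does the following.

1. It computes a flag that says whether the register equals $\lambda$, keeping the register.
2. If $1\le\lambda\le\Lambda$, it applies one gate to the flag and each block $i$. This gate preserves the flag. It acts on the block as $\alpha_{i,j}(\lambda)$ if the flag is set, and as the identity otherwise.
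3. It discards the flag. In $C_1$, the discarding vector has entry $\gamma_\lambda$ for a set flag and entry 1 otherwise.

The circuit then runs the old $C_j$ on the $m$ blocks. Finally, $C_1$ duplicates its register, and the two copies are identified with the registers of $C_2$ and $C_3$.

The contraction sums over a common register value $\lambda$, so it equals the right side of (1). Each value uses $O(m)$ gates. The old width is at least $p'm$, so the width grows only by the registers and $O(1)$ working wires. $\square$

The next lemma is the classical classification of $2\times2\times2$ tensors (see, e.g., [13]). We include the proof to show that it is constructive.

**Lemma 5.** *For $D=2$, every core is a degeneration of order 1 of the copy core. The matrices can be found with $O(1)$ operations.*

**Proof.** The copy core is $x_0y_0z_0+x_1y_1z_1$. Its restrictions are the sums of two products of linear forms in $x$, $y$ and $z$. Write the given core as $P=z_0\,x^{\mathsf T}X_0y+z_1\,x^{\mathsf T}X_1y$. If both matrices are singular, then $P$ is such a sum.

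Otherwise, after changing coordinates, $X_0$ is the identity and $X_1$ is in Jordan form. If $X_1=\operatorname{diag}(\mu_0,\mu_1)$, then
$$P=x_0y_0(z_0+\mu_0z_1)+x_1y_1(z_0+\mu_1z_1).$$
If $X_1$ is a Jordan block with eigenvalue $\mu$, put $z'=z_0+\mu z_1$. Then $P=(x_0y_0+x_1y_1)z'+x_0y_1z_1$, which is the constant term of the polynomial
$$\lambda^{-1}(x_0+\lambda x_1)(y_1+\lambda y_0)(z'+\lambda z_1)-\lambda^{-1}x_0y_1z'.\qquad\square$$

**Proof of Theorem 2(a).** If the tensors are supplied as sums of at most $D$ outer products, factor them as in Section 2. All cores are then copy tensors, and Lemma 3 applies. If $D=2$, combine Lemma 3 with Lemmas 4 and 5, taking $p=p'=1$.

In either case, the at most $w$ cores at a node have a junction with $O(w^2)$ gates and overhead at most $2\sqrt w+O(\log w)$. Apply Theorem 1. $\square$

It is known that matrix multiplication tensors contain large diagonals [20]. The encoding in Lemma 3 is a version of the Behrend-type constructions of Ruzsa and Szemerédi [18] and of Chandra, Furst and Lipton [7]. Alman and Błasiok [1] study the connection between these two subjects. Equation (1) is Bini's interpolation argument [6].

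The closest use of these ideas that we know is by Christandl, Lucia, Vrana and Werner [8], who apply degenerations and interpolation to lower the bond dimension of states on lattices. Our addition is to convert all cores at a node of a decomposition at once, using polynomially many small gates and $O(\sqrt w)$ extra wires. This is what turns the algebraic identity into a bound on max rank.

### 4.3 Application to Weighted Model Counting

Call a network for $\varphi$ *weight-oblivious* if it contains a separate tensor $M_x$ for each variable $x$ such that

1. the entries of $M_x$ depend only on $W(x,0)$ and $W(x,1)$,
2. nothing else in the network depends on $W$, and
3. the contraction is $W(\varphi)$ for every $W$.

**Corollary 6.** *Let $\varphi$ be a CNF formula, given with a branch decomposition of its incidence graph of width at most $w$, where $w\ge2$. One can construct in polynomial time a weight-oblivious network for $\varphi$, with Boolean indices and tensors of rank at most 3, and a contraction tree of max rank at most $w+2\sqrt w+O(\log w)$. All entries outside the tensors $M_x$ lie in $\{0,1,-1\}$. With schoolbook matrix multiplication, the contraction takes $|\varphi|\cdot2^{3w/2+O(\sqrt w)}$ operations.*

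**Proof.** A variable tensor is a sum of two outer products, and both weights can be placed at a single leaf of its factorization. A clause tensor is the all-ones tensor minus the indicator of its falsifying assignment, if it has one. So Lemma 3 and Theorem 1 apply. They leave the leaf tensors unchanged and introduce only the entries 0 and 1.

In a pairwise contraction, each index occurs in exactly two of the three tensors involved (the two operands and the result). A tree of max rank $r$ therefore has at most $3r/2$ indices in each step, which gives the operation count. $\square$

The same count applied to the guarantee of **FT** gives the exponent $2w$.

## 5. Extending the Method to Larger Domains

For $D\ge3$, a core need not be a degeneration of the copy core. We therefore apply Lemma 4 with a matrix multiplication tensor in the role of $Q$.

In this section, forms are taken up to isomorphism, and $+$ between forms denotes the direct sum. An integer $r$ also denotes the form $\sum_{i=1}^r x_iy_iz_i$. Put
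$$E_1(r)=\sum_{i=1}^r x\,y_iz_i,\qquad E_2(r)=\sum_{i=1}^r x_i\,y\,z_i,\qquad E_3(r)=\sum_{i=1}^r x_iy_i\,z,$$
and let $\langle p,q,r\rangle=E_1(p)E_2(q)E_3(r)$. These are the matrix multiplication tensors, and their parameters multiply under products. Counting monomials gives $\langle p,q,r\rangle\le pqr$. Keeping only the diagonal variables gives $p\le\langle p,p,p\rangle$.

Degenerations can be added and multiplied. They can also be composed: if $\alpha$ has order $c$ and witnesses $P\unlhd Q$, and $\beta$ witnesses $Q\unlhd R$, then $\beta(\lambda^{3c+1})\alpha(\lambda)$ witnesses $P\unlhd R$. In each case, the new order is bounded in terms of the old orders.

Every core is a restriction of $\langle D,D,1\rangle=\sum_{i,j}x_iy_jz_{ij}$, and likewise of $\langle D,1,D\rangle$ and $\langle1,D,D\rangle$. Put
$$n=D^3,\qquad S=\langle D^2,D^2,D^2\rangle.$$
Then every product $B$ of three cores satisfies $B\le S\le n^2$. Since $B$ has size 3 and $S$ has size 4, this recovers the ratio $4/3$. We show that a large power of $S$ has room for one more factor.

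**Lemma 7.** *Let $D\ge3$ and $\ell=D^{102}+16$. If each of $B_1,\dots,B_{\ell+1}$ is a product of three cores, then*
$$B_1\cdots B_{\ell+1}\unlhd S^\ell .$$
*The degeneration has order $O(1)$ and can be found with $O(1)$ operations.*

**Proof.** The proof has three parts. We extract a surplus from the restriction $B\le S$, turn it into an additional direct summand, and accumulate these summands.

**Part 1: Extracting a surplus.** Let $B$ be a product of three cores. We claim that
$$S+E_j(n)\ \unrhd\ B+E_j(2n)\qquad(j=1,2,3).\tag{2}$$
By symmetry, take $j=3$. Write $B(x,y,z)=S(\alpha x,\beta y,\gamma z)$. Fixing the third argument of $S$ to be the identity matrix $I$ gives a nondegenerate bilinear form in dimension $D^4=Dn$. Define the $n\times n$ matrix $X$ by $S(\alpha x,\beta y,I)=x^{\mathsf T}Xy$.

On $S'=S+E_3(n)$, set
$$\alpha'x=(\alpha x,x),\qquad \beta'y=(\beta y,-Xy),\qquad \gamma'z=(\gamma z,0),\qquad z^*=(I,1).$$
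We still have $B(x,y,z)=S'(\alpha'x,\beta'y,\gamma'z)$. The bilinear form $f=S'(\cdot,\cdot,z^*)$ is nondegenerate in dimension $(D+1)n$, and $f(\alpha'x,\beta'y)=0$ for all $x,y$. Let
$$U=\{u: f(u,\beta'y)=0\text{ for all }y\},\qquad V=\{v: f(\alpha'x,v)=0\text{ for all }x\}.$$
Both subspaces have codimension at most $n$. So $f$ has matrix rank at least $(D-1)n\ge2n$ on $U\times V$. For $u\in U$, $v\in V$ and a scalar $\zeta$,
$$S'(\alpha'x+\lambda u,\ \beta'y+\lambda v,\ \gamma'z+\lambda^{-2}\zeta z^*)=B(x,y,z)+\zeta f(u,v)+O(\lambda).$$
Restricting $u$ and $v$ to suitable subspaces of dimension $2n$ proves (2).

**Part 2: Gaining a direct summand.** Put
$$Z=\langle n,n,n\rangle,\qquad K=\langle1,n,n\rangle+\langle2n,1,n\rangle+\langle2n,2n,1\rangle,$$
so that $1\le K\le7n^2$. Multiply the $j$-th relation in (2) by the $j$-th summand of $K$, and apply the three resulting relations in order. The additional summand passes from $Z$ through $\langle2n,n,n\rangle$ and $\langle2n,2n,n\rangle$ to $\langle2n,2n,2n\rangle\ge2Z\ge Z+1$. Hence
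$$KS+Z\ \unrhd\ KB+Z+1.$$
Repeating this $r$ times, and then dropping $Z$, gives $rKS+Z\unrhd rKB+r$.

Choose $r=7n^4(n^3+1)$ and $\rho=r+n^3\le8n^7$. Since $KB\le7n^4$, the form $r$ restricts to $(n^3+1)KB$. Also $Z\le n^3\le n^3KS$. Therefore
$$\rho KS\ \ge\ rKS+Z\ \unrhd\ rKB+r\ \ge\ (\rho+1)KB.$$
Adding copies of the relation $KS\ge KB$ gives
$$\sigma KS\ \unrhd\ (\sigma+1)KB\qquad\text{for every integer }\sigma\ge\rho.\tag{3}$$

**Part 3: Accumulating the gain.** Neither $K$ nor $\rho$ depends on $B$. We may therefore use (3) repeatedly, with a different $B$ each time. Put $g=n^{34}=D^{102}$, so that $\ell=g+16$. We have
$$\rho K\le56n^9\le D^{32}\le S^{16},$$
where the last step uses $D^2\le S$. Hence
$$S^{\ell}\ \ge\ \rho KS^g\ \unrhd\ (\rho+g)K\,B_1\cdots B_g\ \ge\ g\,B_1\cdots B_g.$$
The form $g=(n^2)^{17}$ restricts to $B_{g+1}\cdots B_{g+17}$, which gives the required degeneration.

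The number of steps and all dimensions depend only on $D$. Each step is an explicit restriction or uses (2), which has order 2 and is found by linear algebra. So the final order and the number of operations are $O(1)$. $\square$

**Proof of Theorem 2(b).** For $D=2$ the claim follows from (a), so let $D\ge3$. Divide the $k\le w$ cores at a node into $m=\lfloor k/(3\ell+3)\rfloor$ blocks of $3\ell+3$ cores each. The $O(1)$ remaining cores have a junction of width $O(1)$.

By Lemma 7, each block is a degeneration of $Q=S^\ell$, a triad of size $4\ell\ge3\ell+3$. The triad $Q^m$ is a matrix multiplication tensor, so it has a junction of width $4\ell m$: use identity gates, and let each pair of circuits share $2\ell m$ wires. By Lemma 4, the $k$ cores have a junction with $O(w^2)$ gates and width at most
$$4\ell m+O(\log w)\le(4/3-\theta)k+O(\log w),\qquad\text{where }\theta=\frac4{3\ell+3}.$$
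Since $\theta<1/3$, the overhead is at most $(1/3-\theta)w+O(\log w)$. Theorem 1 then gives max rank at most $(4/3-\theta)w+O(\log w)$. As $\theta>D^{-102}$, this is at most $(4/3-D^{-102})w+O(1)$. $\square$

The restriction $B\le S$ underlies Strassen's general bound on asymptotic tensor rank [21]. Relation (2) is an instance of the one-slice speedup of Coppersmith and Winograd [9] and Strassen [21]. Alman and Li [2, Section 7.2] use such speedups to improve Strassen's bound for powers of a single tensor. The cores at a node may all be different, and Parts 2 and 3 supply the finite, uniform conversion needed for that case. We have not optimized the exponent 102.

## 6. Lower Bounds on Max Rank

We now show that the joint rewriting in **ET** is necessary, and that the leading term in Corollary 6 cannot be lowered. Both results use formulas that count vertex covers.

Fix $w\ge2$ and put $n=4w$. Let $Y$ be the tree with a center and three paths of $n$ vertices attached to it, called *legs*. The graph $G_w$ contains $w$ disjoint copies of $Y$, called *layers*. For each $y\in Y$, join the copies of $y$ in consecutive layers by a path of length two through a new vertex. The resulting path through all copies of $y$ is the *fiber* of $y$. Let $\varphi_w$ have one clause $(u\vee v)$ for each edge $uv$ of $G_w$.

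**Theorem 8.** *The incidence graph of $\varphi_w$ has a branch decomposition of width at most $w$. Moreover:*

*(a) Let all weights be 1. If $M$ is obtained from $N_{\varphi_w}$ by replacing each tensor $A$ by any network $N_A$ that contracts to $A$, then every contraction tree for $M$ has max rank at least $\lceil4w/3\rceil$.*

*(b) Every contraction tree for a weight-oblivious network for $\varphi_w$ with Boolean indices has max rank at least $w$.*

**Proof.** We construct the decomposition and then prove the two bounds.

**Part 1: The branch decomposition.** The incidence graph is a subdivision of the Cartesian product of $Y$ with a path on $w$ vertices. Subdividing an edge replaces a leaf of a branch decomposition by two sibling leaves, which keeps the width at most $w$ because $w\ge2$. So it suffices to treat the product.

For each leg, list the edges from the outer end inwards: first the edges of a fiber, then the $w$ edges to the next fiber, and so on. Append the edges of the central fiber to the first list only. For each prefix of a list, at most one vertex per layer is incident both to the prefix and to its complement. Turn each list into a caterpillar, and join the inner ends of the three caterpillars at a new node. Every arc cuts off a prefix or a single edge, so the width is at most $w$.

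In the remaining parts, consider a contraction tree of max rank $r$ and suppress its root. There are no free indices, so each arc divides the network into two sides joined by at most $r$ indices.

**Part 2: Separate factorizations.** No tensor $A$ of $N_{\varphi_w}$ is an outer product of two tensors of positive rank. Hence all indices of $A$ lie in one connected component of $N_A$. Taking unions of these components, we regard the layers, their legs, and the fibers as connected subgraphs of the structure graph of $M$. Distinct layers are disjoint, distinct fibers are disjoint, and every fiber meets every layer.

Suppose that $r<4w/3=n/3$. Mark one tensor in each of the $3n$ non-central fibers, and consider any arc. Since $r<2w$, some layer has at most one edge crossing the arc.

Two legs of this layer lie entirely on the same side. Indeed, if a leg contains the crossing edge, then the other two are connected through the center without crossing. Otherwise, each of the three legs lies entirely on one of the two sides.

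These two legs meet $2n$ fibers, and the arc splits at most $r$ fibers. So their side has at least $2n-r$ marks, and the other side has at most $n+r$.

Direct every arc towards its side with more marks. Some node has no outgoing arc, and it is not a leaf because a leaf holds at most one mark. Each of its three branches has at most $n+r$ marks, and hence at least $n-2r>r$ marks. Each branch therefore contains an entire fiber, and so meets every layer.

A connected layer that meets all three branches has at least two edges between different branches. Each such edge crosses two of the three arcs at the node. Summing over the layers gives $3r\ge4w$, a contradiction. This proves (a).

**Part 3: Weight-oblivious networks.** Choose a variable $x$ in each non-central fiber and mark $M_x$. Some arc has at least $n$ of the $3n$ marks on each side. Otherwise, directing the arcs as above would give a node whose three branches each have fewer than $n$ marks. Color every variable $x$ by the side of this arc that contains $M_x$.

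We claim that $G_w$ has an induced matching of $w$ bichromatic edges. If each color has a monochromatic fiber, then every layer contains a bichromatic edge, and no edge joins two layers. Otherwise, the at least $n$ fibers marked in some one color each contain a bichromatic edge. Since $Y$ is bipartite, at least $n/2\ge w$ of these fibers are pairwise non-adjacent. This proves the claim.

The weights $(1,0)$ and $(0,1)$ fix the value of a variable. Fix all variables outside the matching to true. As a function of the values of the matched variables on the two sides, $W(\varphi_w)$ is the matrix
$$\begin{pmatrix}0&1\\1&1\end{pmatrix}^{\otimes w},$$
which has matrix rank $2^w$. Each side of the network depends only on the weights of its own color. So this matrix factors through the at most $2^r$ assignments to the crossing indices, and $r\ge w$. $\square$

Part 3 combines the standard cut-rank bound for tensor networks (see, e.g., [10, Proposition 3.1]) with a matching argument of the kind used by Razgon [16] for decision diagrams. By part (a), the bound $\lceil4w/3\rceil$ of [12] is optimal for separate factorizations for every $w\ge2$, even if they may contain cycles and have arbitrary bond dimension.

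## 7. Conclusions and Future Work

The factor $4/3$ in **FT** is the exact worst-case cost of factoring tensors one at a time. **ET** lowers it for every fixed domain size, and lowers it to 1 for Boolean networks. For weight-oblivious model counting with Boolean indices, the best worst-case max rank lies between $w$ and $w+2\sqrt w+O(\log w)$.

We leave three questions open. The first is whether the $\sqrt w$ term is necessary. Reducing it to $o(\sqrt w)$ through Lemma 3 would require larger exact diagonals in matrix multiplication tensors than Behrend's construction provides. The second is whether the leading constant can be 1 for arbitrary cores when $D\ge3$. Finally, we have not implemented **ET**, and it would be useful to know whether junctions tuned for small sizes save memory at the widths that current model counters can handle.

## References

1. J. Alman, J. Błasiok. Matrix multiplication and number on the forehead communication. *CCC*, 2023.
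2. J. Alman, B. Li. Asymptotic rank speedup theorems, revisited. arXiv:2605.21738, 2026.
3. F. Bacchus, S. Dalmao, T. Pitassi. Algorithms and complexity results for #SAT and Bayesian inference. *FOCS*, 2003.
4. F. A. Behrend. On sets of integers which contain no three terms in arithmetical progression. *Proc. Natl. Acad. Sci. USA* 32, 1946.
5. J. D. Biamonte, J. Morton, J. Turner. Tensor network contractions for #SAT. *J. Stat. Phys.* 160, 2015.
6. D. Bini. Relations between exact and approximate bilinear algorithms. Applications. *Calcolo* 17, 1980.
7. A. K. Chandra, M. L. Furst, R. J. Lipton. Multi-party protocols. *STOC*, 1983.
8. M. Christandl, A. Lucia, P. Vrana, A. H. Werner. Tensor network representations from the geometry of entangled states. arXiv:1809.08185, 2018.
9. D. Coppersmith, S. Winograd. On the asymptotic complexity of matrix multiplication. *SIAM J. Comput.* 11, 1982.
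10. A. de Colnet, S. Szeider. Factor rank: a canonical algebraic generalization of tree decision diagrams. arXiv:2611.10842, 2026.
11. J. M. Dudek, L. Dueñas-Osorio, M. Y. Vardi. Efficient contraction of large tensor networks for weighted model counting through graph decompositions. arXiv:1908.04381, 2019.
12. J. M. Dudek, M. Y. Vardi. Parallel weighted model counting with tensor networks. arXiv:2006.15512, 2020.
13. W. Dür, G. Vidal, J. I. Cirac. Three qubits can be entangled in two inequivalent ways. *Phys. Rev. A* 62, 2000.
14. S. Kourtis, C. Chamon, E. R. Mucciolo, A. E. Ruckenstein. Fast counting with tensor networks. arXiv:1805.00475, 2018.
15. I. L. Markov, Y. Shi. Constant-degree graph expansions that preserve treewidth. *Algorithmica* 59, 2011.
16. I. Razgon. On OBDDs for CNFs of bounded treewidth. *KR*, 2014.
17. N. Robertson, P. D. Seymour. Graph minors. X. Obstructions to tree-decomposition. *J. Combin. Theory Ser. B* 52, 1991.
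18. I. Z. Ruzsa, E. Szemerédi. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai* 18, 1978.
19. M. Samer, S. Szeider. Constraint satisfaction with bounded treewidth revisited. *J. Comput. Syst. Sci.* 76, 2010.
20. V. Strassen. Relative bilinear complexity and matrix multiplication. *J. Reine Angew. Math.* 375/376, 1987.
21. V. Strassen. The asymptotic spectrum of tensors. *J. Reine Angew. Math.* 384, 1988.
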